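\documentclass[11pt,letterpaper]{article}
\usepackage{times,amssymb,amsthm,amsmath,enumerate}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L_\infty}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathcal R}
\newcommand{\FF}{\mathcal F}
\numberwithin{equation}{section}

\begin{document}
\title{\Large Optimal linear prediction with nonstationary functional observations:\\ When it is possible, and when simple estimators achieve it}
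\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the optimal predictor can be learned in a Hilbert space linear model with an unknown bounded operator, martingale difference errors of bounded variance, and possibly nonstationary regressors. For exogenous regressors, principal component regression with an eigenvalue threshold of order $1/T$ is consistent for all such operators and errors whenever any method is. For functional autoregressions with iid square-integrable innovations we find the exact boundary. Time-averaged consistent forecasting of all autoregressions whose resolvent is dominated by that of an operator $\Phi$ is possible if and only if $(I-z\Phi)^{-1}$ belongs to the Smirnov class, and ridge regression then achieves it. For operators similar to normal ones, with unrestricted multiplicities, the admissible sets of unit roots are exactly the Beurling--Carleson sets. Infinitely many stochastic trends of any order are thus allowed, whereas some countable sets of unit roots with one accumulation point defeat every method.\\[2pt]
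\noindent\textbf{MSC 2020}: 60G25, 62M20, 30H15.\\
\noindent\textbf{Keywords}: Linear prediction; functional data; unit roots; regularization; Smirnov class.
\end{abstract}

\section{Introduction}\label{secintro}
This paper concerns prediction in the model
\begin{equation}\label{model}
Y_t=AX_t+\varepsilon_t,\qquad t\ge1,
\end{equation}
where the observations lie in an infinite dimensional Hilbert space $\HH$, the operator $A$ is bounded and unknown, and the errors are martingale differences with bounded conditional variance. The optimal linear predictor (OLP) of $Y_t$ is $AX_t$. We ask for which regressors it can be recovered from the data.

In finite dimensions, stationarity has little to do with the answer. If $Y_t=aY_{t-1}+\varepsilon_t$ is real valued with iid Gaussian errors, the least squares forecast approaches the OLP exactly when $|a|\le1$. Autoregressions of higher order may likewise have any number of unit roots; see \citet{LW82,LW83}.

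In infinite dimensions, $A$ need not be consistently estimable. \citet{Seo} shows that this does not prevent optimal prediction: regression on the leading sample principal components has an in-sample mean square prediction error (MSPE) that converges to the minimum, with no assumption on compactness of $A$, identification or eigenvalue spacing. That result needs stationarity and a polynomial convergence rate for the sample covariances. Related work, such as \citet{HK}, \citet{MMS} and \citet{MR}, is also set in the iid or stationary case. Nonstationary functional time series have mostly been studied with finitely many stochastic trends \citep{CKP,BS,FP}, a restriction that is automatic for a compact autoregressive operator.

Once non-compact operators are admitted, as in \citet{Seo}, this restriction loses its basis. Consider
\begin{equation}\label{walk}
Y_t=Y_{t-1}+\varepsilon_t,\qquad Y_0=0,
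\end{equation}
where the $\varepsilon_t$ are independent Brownian motions on $[0,1]$. Every direction carries a stochastic trend. We show in Section \ref{secdisc} that any estimator of rank $O(T^\gamma)$ with $\gamma<1/2$, which covers the elbow rule of \citet{Seo}, has an in-sample MSPE that diverges for this process.

Is optimal prediction still possible in such cases, and where does it stop being possible? We give two exact answers.

The first is for exogenous regressors with an arbitrary law (Theorem \ref{thmopt}). If any method recovers the OLP for all bounded $A$ and all errors of the above kind, then so does the post-dimension reduction estimator that keeps the sample eigenvalues above $1/T$. This happens precisely when the leverage of the newest observation tends to zero in probability.

The second, our main result, is for autoregressions with iid square-integrable innovations (Theorems \ref{thmar} and \ref{thmfore}). Consider all autoregressions whose resolvent is dominated by that of a given operator $\Phi$. Their OLP can be recovered, in probability and outside a set of dates of density zero, if and only if
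\[
p(z)(I-z\Phi)^{-1}\ \text{ is defined and bounded on }|z|<1\ \text{ for some bounded outer function }p.
\]
When this holds, ridge regression with penalty $1/T$ succeeds without knowledge of $\Phi$ or $p$, and the post-dimension reduction estimator attains the minimal MSPE in sample. When it fails, no method succeeds, even for Gaussian data. For matrices the condition says that there are no explosive roots. For normal operators it also limits how the roots may accumulate at the unit circle, and for general operators it is not determined by the spectrum. To our knowledge, no necessary and sufficient condition of this kind was previously available.

Section \ref{secpred} sets up the problem, Section \ref{secest} treats general regressors, and Section \ref{secar} treats autoregressions. Section \ref{secdisc} shows that the order $1/T$ cannot be changed and discusses related work, and Section \ref{secconc} concludes. All proofs are in the Appendix.

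\section{Optimal linear prediction without stationarity}\label{secpred}
\subsection{Preliminaries}
The space $\HH$ is real, separable and infinite dimensional. Countable direct sums of copies of $\HH$ are identified with $\HH$ through fixed isometries. We write $\LL$ for the bounded operators, $\|\cdot\|_\infty$ for the operator norm, $\preceq$ for the usual order of self-adjoint operators, and $x\otimes y$ for the map $u\mapsto\langle x,u\rangle y$. Spectra and resolvents refer to the complexification. For $\Phi\in\LL$, put $\Phi^{(\infty)}=\Phi\oplus\Phi\oplus\cdots$.

Integrals $\int\cdots d\zeta$ are taken over the unit circle with respect to normalized arc length, and $|J|$ is the measure of a subset $J$ of the circle. The Hardy space $H^2$ consists of the power series $p(z)=\sum_{j\ge0}p_jz^j$ with $\|p\|_2^2=\sum_j|p_j|^2<\infty$. A nonzero $p\in H^2$ is \emph{outer} if $\log|p|$ is the Poisson integral of its boundary values. Examples are $(1-z)^d$ with $d\ge0$ and all polynomials without zeros in the open unit disc. We use two classical facts \citep[Chapters 2 and 7]{Duren}. Every bounded nonnegative function on the circle with an integrable logarithm is the boundary modulus of a bounded outer function. The polynomial multiples of an outer function are dense in $H^2$ (Beurling's theorem).

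For a power series $p$ with real coefficients and a sequence $\{X_t\}_{t\ge1}$, we write $p(L)X_t=\sum_{j=0}^{t-1}p_jX_{t-j}$.

\subsection{Linear prediction and leverage}
Throughout, the errors in \eqref{model} satisfy the following condition. No moment condition is placed on $X_t$.

\begin{assumption}\label{ass}
There are a filtration $\{\FF_t\}_{t\ge0}$ and a constant $\sigma^2$ such that $X_t$ is $\FF_{t-1}$-measurable, $\varepsilon_t$ is $\FF_t$-measurable, $\E[\varepsilon_t\mid\FF_{t-1}]=0$ and $\E[\|\varepsilon_t\|^2\mid\FF_{t-1}]\le\sigma^2$.
\end{assumption}

The regressors are \emph{exogenous} if the whole sequence $\{X_t\}$ is $\FF_0$-measurable. Autoregressions, in which $X_t=Y_{t-1}$, are covered by Assumption \ref{ass} but are not exogenous.

\begin{definition}
A \emph{prediction rule} is a sequence $\check Y_t$ of Borel functions of $(X_1,\dots,X_t,Y_1,\dots,Y_{t-1})$. It is \emph{consistent} if $\check Y_t-AX_t\to_p0$. It is \emph{consistent on average} if, for every $\delta>0$,
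\[
\frac1T\sum_{t=1}^T\PP\{\|\check Y_t-AX_t\|>\delta\}\to0 .
\]
\end{definition}

Both notions are out of sample. The second is equivalent to consistency along a set of dates of density one.

Let $S_t=\sum_{s\le t}X_s\otimes X_s$, with $S_0=0$. For $\mu>0$, the \emph{leverage} of $X_t$ is
\begin{equation}\label{lev}
h_t(\mu)=\langle X_t,(S_{t-1}+\mu I)^{-1}X_t\rangle
=\min_{c\in\mathbb R^{t-1}}\Big\{\sum_{s<t}c_s^2+\frac1\mu\Big\|X_t-\sum_{s<t}c_sX_s\Big\|^2\Big\};
\end{equation}
see \eqref{var} for the second equality. We put $h_t=h_t(1)$. Since $h_t(\mu)$ lies between $h_t$ and $h_t/\mu$, the property $h_t(\mu)\to_p0$ does not depend on $\mu$. It holds whenever the regressors can be differenced, in a wide sense, to a tight sequence.

\begin{proposition}\label{propouter}
If $\{p(L)X_t\}_{t\ge1}$ is tight in $\HH$ for some bounded outer function $p$ with real coefficients, then $h_t\to_p0$.
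\end{proposition}

\begin{example}
The choice $p=1$ covers every identically distributed sequence, without moments or ergodicity. The choice $p(z)=(1-z)^d$ covers integrated processes of any order $d$, including fractional ones started at $t=1$, and $p(z)=1-z^s$ covers seasonal integration. The trends may span all of $\HH$.
\end{example}

\section{Estimation}\label{secest}
Let $\widehat C_{XY}=T^{-1}\sum_{t\le T}X_t\otimes Y_t$, and let $\widehat C_{XX}=T^{-1}S_T$ have eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and eigenvectors $\hat v_j$. For a threshold $\tau_T>0$, the post-dimension reduction estimator and the ridge estimator are
\begin{equation}\label{est}
\widehat A_T=\widehat C_{XY}\sum_{j=1}^{k_T}\hat\lambda_j^{-1}\hat v_j\otimes\hat v_j,\quad k_T=\#\{j:\hat\lambda_j\ge\tau_T\},
\qquad
\widetilde A_T=\widehat C_{XY}(\widehat C_{XX}+\tau_TI)^{-1}.
\end{equation}
Except in Proposition \ref{propwalk}, we take
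\[
\tau_T=\mu/T\quad\text{for an arbitrary fixed }\mu>0 .
\]
The corresponding prediction rules are $\widehat Y_t=\widehat A_{t-1}X_t$ and $\widetilde Y_t=\widetilde A_{t-1}X_t$, with $\widehat A_0=\widetilde A_0=0$.

Our first theorem says that, for exogenous regressors, $\widehat Y_t$ recovers the OLP whenever this can be done at all.

\begin{theorem}\label{thmopt}
For any sequence $\{X_t\}$ of random elements of $\HH$, the following are equivalent.
\begin{enumerate}[(a)]
\item $h_t\to_p0$.
\item $\widehat Y_t$ is consistent for every $A\in\LL$ and all errors that satisfy Assumption \ref{ass} with exogenous regressors.
\item For every sequence of independent centered Gaussian errors, independent of $\{X_t\}$ and with $\sup_t\E\|\varepsilon_t\|^2<\infty$, there is a prediction rule that is consistent for every $A\in\LL$. The rule may depend on the laws of the regressors and of the errors.
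\end{enumerate}
Moreover, with exogenous regressors,
\begin{equation}\label{risk}
\E\big[\|\widehat Y_t-AX_t\|^2\mid\FF_0\big]\le2(\mu\|A\|_\infty^2+\sigma^2)\,h_t(\mu).
\end{equation}
\end{theorem}

\begin{remark}
The question whether one method can succeed whenever any method does was posed by \citet{Hanneke} in nonparametric learning. The bound \eqref{risk} is an elementary comparison of spectral cut-off with ridge regression, in the spirit of \citet{DFKU}. The main content of the theorem is the implication from (a) failing to (c) failing. The errors used there are not identically distributed. For the autoregressive regressors of the next section, we prove impossibility with iid errors.
\end{remark}

Without exogeneity, condition (a) has the following consequences.

\begin{theorem}\label{thmfeed}
Suppose that Assumption \ref{ass} holds and that $h_t\to_p0$. Then, for every $A\in\LL$:
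\begin{enumerate}[(i)]
\item $k_T/T\to_p0$ and $T^{-1}\sum_{t\le T}\E\|\widehat A_TX_t-AX_t\|^2\to0$;
\item $\widetilde Y_t$ is consistent on average.
\end{enumerate}
\end{theorem}

For iid errors the minimal MSPE is $\Sigma_{\min}=\E\|\varepsilon_1\|^2$, and (i) gives
\begin{equation}\label{insample}
\frac1T\sum_{t=1}^T\|Y_t-\widehat A_TX_t\|^2\to_p\Sigma_{\min}.
\end{equation}
This is the optimality property of \citet{Seo}, now without stationarity or convergence of the sample covariances. Neither result contains the other, since the errors in that paper need only be uncorrelated with the current regressor.

\section{Functional autoregressions}\label{secar}
We now identify the dynamics under which prediction is possible. Let
\begin{equation}\label{ar}
X_t=\Phi X_{t-1}+\eta_t,\qquad t\ge2,
\end{equation}
where $\Phi\in\LL$, the initial value $X_1$ is arbitrary, and the $\eta_t$ are iid with mean zero and $\E\|\eta_t\|^2<\infty$.

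\begin{definition}\label{defsm}
An operator $\Phi\in\LL$ is a \emph{Smirnov operator} if its spectral radius is at most one and there is a bounded outer function $p$ such that
\[
\sup_{|z|<1}|p(z)|\,\|(I-z\Phi)^{-1}\|_\infty<\infty .
\]
\end{definition}

The name refers to the Smirnov class, which consists of the quotients of bounded analytic functions by bounded outer functions. The property is unchanged by similarity and by passing from $\Phi$ to $\Phi^{(\infty)}$.

\begin{theorem}\label{thmar}
Let $\Phi\in\LL$.
\begin{enumerate}[(i)]
\item If $\Phi$ is a Smirnov operator, then $h_t\to_p0$ for every process \eqref{ar} with operator $\Phi$ or $\Phi^{(\infty)}$. Hence Theorem \ref{thmopt}(b) and Theorem \ref{thmfeed} apply to these regressors.
\item If $\Phi$ is not a Smirnov operator, there are a Gaussian process \eqref{ar} with operator $\Phi^{(\infty)}$ and iid centered Gaussian errors $\varepsilon_t$, independent of it, with the following property. For every prediction rule there is a compact $A$ for which the rule is not consistent on average.
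\end{enumerate}
\end{theorem}

Next we forecast an autoregression from its own past. This is \eqref{model} with $X_t=Y_{t-1}$:
\begin{equation}\label{far}
Y_t=AY_{t-1}+\varepsilon_t,\qquad t\ge1,
\end{equation}
where the $\varepsilon_t$ are iid, centered, square-integrable and independent of $Y_0$. Impossibility can only be asserted for a class of operators, since a rule may simply guess a single $A$. We say that $A$ is \emph{no more persistent than} $\Phi$ if there is a constant $C$ such that, whenever $|z|<1$ and $I-z\Phi$ is invertible, $I-zA$ is invertible and
\[
\|(I-zA)^{-1}\|_\infty\le C\|(I-z\Phi)^{-1}\|_\infty .
\]

\begin{theorem}\label{thmfore}
For $\Phi\in\LL$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\Phi$ is a Smirnov operator.
\item $\widetilde Y_t$ is consistent on average for every process \eqref{far} with $A$ no more persistent than $\Phi$.
\item Some prediction rule is consistent on average for every Gaussian process \eqref{far} with $A$ no more persistent than $\Phi$.
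\end{enumerate}
If these conditions hold, so does \eqref{insample} for every process in (b).
\end{theorem}

For operators similar to normal ones, the criterion depends only on the location of the roots.

\begin{corollary}\label{corroots}
Let $E\subset\mathbb C$ be compact and symmetric about the real axis, with $0\in E$. Let $\mathcal A_E$ be the set of operators similar to a normal operator with spectrum contained in $E$. Some prediction rule is consistent on average for every process \eqref{far} with $A\in\mathcal A_E$ if and only if
\begin{equation}\label{bc}
E\subset\{|z|\le1\}\qquad\text{and}\qquad\int\log\dist(\zeta,E)\,d\zeta>-\infty .
\end{equation}
In that case $\widetilde Y_t$ is such a rule.
\end{corollary}

When $E\setminus\{0\}$ lies on the unit circle, \eqref{bc} says that this set has measure zero and that its complementary arcs $J_i$ satisfy $\sum_i|J_i|\log(1/|J_i|)<\infty$. These are the Beurling--Carleson sets \citep{Carleson}.

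\begin{example}
The set $E=[-1,1]$ satisfies \eqref{bc}. The diagonal autoregression with $A=\sum_ja_jw_j\otimes w_j$ is considered in \citet[Example 2]{Seo} under the condition $\sup_j|a_j|<1$. It can be forecast consistently on average as soon as all $|a_j|\le1$, even if infinitely many $a_j$ equal or approach $\pm1$.

Non-normal examples include every $\Phi$ of spectral radius at most one whose resolvent has only poles on the unit circle. A polynomial $p$ then works in Definition \ref{defsm}, whatever the orders of integration and the dimension of the trend space.
\end{example}

\begin{example}
Let $E$ consist of $0$, $1$ and the points $\exp\{\pm i(\log j)^{-\gamma}\}$, $j\ge3$, where $\gamma>0$. The $j$-th gap has length of order $j^{-1}(\log j)^{-1-\gamma}$, so \eqref{bc} holds if and only if $\gamma>1$. For $\gamma\le1$ no method works over $\mathcal A_E$, although all these operators have bounded powers and the unit roots have a single accumulation point.
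\end{example}

\begin{example}\label{exvolt}
Let $Vf(x)=\int_0^xf(y)\,dy$ on $L^2[0,1]$. Both $I-V$ and $I+V$ have spectrum $\{1\}$, but only the first is a Smirnov operator. To see this, put $w=z/(1-z)$, so that $\operatorname{Re}w>-1/2$ for $|z|<1$. Then
\[
(I-z(I\pm V))^{-1}f(x)=\frac1{1-z}\Big(f(x)\pm w\int_0^xe^{\pm w(x-y)}f(y)\,dy\Big).
\]
With the minus sign, $p(z)=(1-z)^2$ works. With the plus sign, $f=1$ is mapped to $e^{wx}/(1-z)$, so the logarithm of the norm is at least of order $1/(1-r)$ as $z=r\uparrow1$. No outer $p$ can offset this, because $(1-r)\log|p(r)|\to0$ by dominated convergence in the Poisson integral.
\end{example}

\section{Discussions}\label{secdisc}
\subsection{The order of the threshold}
The threshold $\mu/T$ keeps many more components than the usual rules do. Random walks alone force this choice.

\begin{proposition}\label{propwalk}
Consider \eqref{walk} with $X_t=Y_{t-1}$ and iid centered Gaussian errors whose covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.
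\begin{enumerate}[(i)]
\item Let $1\le k\le T/2$. With probability at least $1-e^{-k}$, every operator $B$ of rank at most $k$ satisfies
\[
\frac1T\sum_{t=1}^T\|Y_t-BX_t\|^2\ge\frac{T\lambda_{18k}}{2\pi^2}.
\]
\item Let $\tau_T>0$ in \eqref{est} be any deterministic sequence. Then \eqref{insample} holds for all such random walks if and only if $0<\liminf T\tau_T\le\limsup T\tau_T<\infty$.
\end{enumerate}
\end{proposition}

For Brownian errors, $\lambda_j$ is of order $j^{-2}$ and the bound in (i) is of order $T/k^2$. This proves the claim made after \eqref{walk}.

\subsection{Relation to online prediction}
\citet{Ghai} prove sublinear regret for ridge regression in finite dimensional systems with unit roots. They also use the idea that the current state is a small linear combination of past states, and their bounds grow with the dimension. \citet{MH} use polynomial filters to remove the dependence on the hidden dimension, for input-driven systems with finite dimensional outputs and eigenvalues close to the real axis. Outer functions play a similar role in Proposition \ref{propouter}, but they enter only the proof. \citet{RST} show that a ball of $\LL$ cannot be learned uniformly over all bounded regressor sequences. Theorem \ref{thmopt} identifies, for the model \eqref{model}, the individual regressor processes for which learning is possible.

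\section{Concluding remarks}\label{secconc}
With exogenous regressors, the post-dimension reduction estimator with threshold $1/T$ recovers the OLP for all bounded operators and admissible errors whenever any method does. For autoregressions, the Smirnov property of the resolvent replaces the finite dimensional requirement that there be no explosive roots.

Two questions remain open. When the errors feed back into the regressors, we have proved out-of-sample consistency only for the ridge rule and only on average, and we do not know whether $\widehat Y_t$ shares it. Also, our impossibility results use infinitely many copies of $\Phi$, and a bound on multiplicities may allow larger sets of roots.

\appendix
\section*{Appendix}
\section{Mathematical proofs}
\subsection{Useful lemmas}
We first record three standard facts. If $\Lambda$ is positive and invertible and $\sigma_s>0$, then for finitely many vectors $x_s$,
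\begin{equation}\label{var}
\Big\langle x,\Big(\Lambda+\sum_s\sigma_s^{-2}x_s\otimes x_s\Big)^{-1}x\Big\rangle
=\min_c\Big\{\sum_s\sigma_s^2c_s^2+\Big\|\Lambda^{-1/2}\Big(x-\sum_sc_sx_s\Big)\Big\|^2\Big\}.
\end{equation}
Indeed, both sides are the least squared norm of a preimage of $x$ under $(a,u)\mapsto\sum_sa_sx_s/\sigma_s+\Lambda^{1/2}u$.

With $R_t=(S_t+\mu I)^{-1}$, the Sherman--Morrison formula reads
\begin{equation}\label{sm}
R_{t-1}-R_t=\frac{R_{t-1}X_t\otimes R_{t-1}X_t}{1+h_t(\mu)}.
\end{equation}

Finally, the extreme singular values of an $n\times m$ standard Gaussian matrix, $n\ge m$, satisfy $\E s_{\max}\le\sqrt n+\sqrt m$ and, for $u>0$,
\begin{equation}\label{ds}
\PP\{s_{\max}>\sqrt n+\sqrt m+u\}\le e^{-u^2/2},\qquad \PP\{s_{\min}<\sqrt n-\sqrt m-u\}\le e^{-u^2/2};
\end{equation}
see \citet[Theorem II.13]{DS}.

The first lemma is the source of the impossibility results in Sections \ref{secest} and \ref{secar}. For each $j\ge1$, fix a bounded linear map $D_j:\HH\to\mathbb R^{n_j}$, a subspace $W_j\subset\HH$ of dimension $m_j<\infty$, and a nonempty finite set of dates $I_j$. Let $G_j:\mathbb R^{n_j}\to W_j$ be independent random matrices whose entries in orthonormal bases are iid $N(0,1/(m_j+n_j))$. Let the errors $\varepsilon_s$ be independent, centered, Gaussian and independent of $\{X_t\}$, with covariances that act on $W_j$ as multiplication by $\sigma_{j,s}^2/m_j>0$. Define
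\[
v_{j,t}=\min_c\Big\{\sum_{s<t}\sigma_{j,s}^2c_s^2+\frac{m_j}{m_j+n_j}\Big\|D_j\Big(X_t-\sum_{s<t}c_sX_s\Big)\Big\|^2\Big\}.
\]

\begin{lemma}\label{lembayes}
Suppose that $B=\sum_jG_jD_j$ converges strongly almost surely, and that for some $\delta>0$ we have $\PP\{v_{j,t}\ge\delta\}\ge\delta$ for all $j$ and $t\in I_j$. Then, for every prediction rule, the realizations $A$ of $B$ for which
\begin{equation}\label{fail}
\limsup_{j\to\infty}\frac1{\#I_j}\sum_{t\in I_j}\PP_A\{\|\check Y_t-AX_t\|^2\ge\delta/2\}>0
\end{equation}
have positive probability. Here $\PP_A$ refers to the model \eqref{model} with operator $A$.
\end{lemma}

\begin{proof}
Draw $B$ independently of the regressors and errors, and put $Y_s=BX_s+\varepsilon_s$. Fix $j$ and $t\in I_j$, and write $x_s=D_jX_s$. Condition on all regressors, on the $G_i$ with $i\ne j$, and on $Y_1,\dots,Y_{t-1}$.

The components of $\varepsilon_s$ in $W_j$ and in $W_j^\perp$ are independent. The information about $G_j$ therefore consists of the vectors $G_jx_s$, $s<t$, observed with independent $N(0,\sigma_{j,s}^2I/m_j)$ noise. Conditionally, the rows of $G_j$ are independent Gaussian vectors with precision matrix
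\[
(m_j+n_j)I+m_j\sum_{s<t}\sigma_{j,s}^{-2}x_s\otimes x_s .
\]
By \eqref{var}, the $W_j$-component of $BX_t$ is conditionally Gaussian with covariance $(v_{j,t}/m_j)I$, while $\check Y_t$ is fixed.

Among balls of a given radius, the one centered at the mean has the largest Gaussian probability \citep{Anderson}. So the conditional probability that $\|\check Y_t-BX_t\|^2\ge v_{j,t}/2$ is at least $\PP\{\chi^2_{m_j}\ge m_j/2\}$, which is at least $1/12$ by the Paley--Zygmund inequality. The average in \eqref{fail} thus has expectation at least $\delta/12$ over $B$, for every $j$. It is bounded by one, so by Fatou's lemma its upper limit also has expectation at least $\delta/12$.
\end{proof}

The next two lemmas connect leverage with the resolvent. For $\Phi\in\LL$ and a power series $p$, let
\[
F_n(p)=\sum_{j=0}^np_j\Phi^{n-j}
\]
be the $n$-th Taylor coefficient of $p(z)(I-z\Phi)^{-1}$. For the process \eqref{ar},
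\begin{equation}\label{filt}
p(L)X_t=\sum_{n=0}^{t-2}F_n(p)\eta_{t-n}+F_{t-1}(p)X_1 .
\end{equation}
Let $\mathcal P_T$ be the set of real polynomials of degree less than $T$ with $p(0)=1$. For $\alpha>0$, put
\[
\kappa_T(\alpha)=\min_{p\in\mathcal P_T}\Big\{\|p-1\|_2^2+\alpha\sup_{\|x\|\le1}\sum_{n<T}\|F_n(p)x\|^2\Big\}>0 .
\]

\begin{lemma}\label{lemdesign}
For every $T\ge1$ and $\alpha>0$ there is a centered Gaussian autoregression $\{Z_t\}$ with $Z_0=0$, whose operator is a finite direct sum of copies of $\Phi$ and whose innovations have mean square norm at most one, such that:
\begin{enumerate}[(i)]
\item $Z_1,\dots,Z_{2T}$ lie in a nonrandom subspace of dimension at most $384T^5$;
\item with probability at least $1/2$,
\[
\min_c\Big\{\sum_{s<t}c_s^2+\alpha\Big\|Z_t-\sum_{s<t}c_sZ_s\Big\|^2\Big\}\ge\frac{\kappa_T(\alpha)}4\qquad\text{for all }T<t\le2T.
\]
\end{enumerate}
\end{lemma}

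\begin{proof}
Identify $p$ with $(p_0,\dots,p_{T-1})^\top$, and write $\sum_{n<T}\|F_n(p)x\|^2=p^\top\Gamma(x)p$ for a symmetric nonnegative matrix $\Gamma(x)$. Let $\mathcal G$ be the convex hull of $\{\Gamma(x):\|x\|\le1\}$. Its closure is compact. The function $\|p-1\|_2^2+\alpha p^\top\Gamma p$ is convex in $p$ and affine in $\Gamma$, so the minimax theorem \citep{Sion} gives
\[
\kappa_T(\alpha)=\max_{\Gamma\in\overline{\mathcal G}}\ \min_{p\in\mathcal P_T}\{\|p-1\|_2^2+\alpha p^\top\Gamma p\}.
\]
The inner minimum equals $1/[(I+\alpha\Gamma)^{-1}]_{00}-1$, which is continuous in $\Gamma$. It is therefore at least $\kappa_T(\alpha)/2$ for some $\Gamma\in\mathcal G$. By Carath\'eodory's theorem, this $\Gamma$ is a convex combination $\sum_i\theta_i\Gamma(x_i)$ with $\|x_i\|\le1$ and at most $2T^2$ terms.

Let $Z_t^{(1)}$ be the autoregression with operator $\Phi$, started at zero, whose innovations are distributed as $\sum_i\sqrt{\theta_i}\,g_ix_i$ with independent standard normal $g_i$. Take $N=96T^2$ independent copies and put $Z_t=N^{-1/2}(Z_t^{(1)},\dots,Z_t^{(N)})$. Up to date $2T$, each copy lies in the span of the vectors $\Phi^nx_i$ with $n<2T$. This proves (i).

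Let $K$ be the Gram matrix of $Z_1,\dots,Z_{2T}$. It is the average of $N$ iid Gram matrices with mean $\overline K$, and it vanishes almost surely on the kernel of $\overline K$. On the range of $\overline K$, multiply each of the $N$ matrices on both sides by $\overline K^{-1/2}$. The result is the Gram matrix of at most $2T$ centered Gaussian elements $\xi_a$, and its mean is the identity. Since $\E\|\xi_a\|^4\le3$, each entry has variance at most $3$. The squared Frobenius norm of $\overline K^{-1/2}K\overline K^{-1/2}-I$ thus has mean at most $12T^2/N=1/8$. By Markov's inequality, $K\succeq\overline K/2$ with probability at least $1/2$.

Given $T<t\le2T$ and $c$, write $Z_t-\sum_{s<t}c_sZ_s=q(L)Z_t$, where $q(0)=1$ and $\|q-1\|_2^2=\sum_sc_s^2$. Let $p\in\mathcal P_T$ be the truncation of $q$. Then $F_n(q)=F_n(p)$ for $n<T$, and \eqref{filt} gives
\[
\E\|q(L)Z_t\|^2=\sum_i\theta_i\sum_{n<t}\|F_n(q)x_i\|^2\ge p^\top\Gamma p .
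\]
On the event $K\succeq\overline K/2$, the expression in braces in (ii) is therefore at least $\frac12(\|p-1\|_2^2+\alpha p^\top\Gamma p)\ge\kappa_T(\alpha)/4$, simultaneously for all $t$ and $c$.
\end{proof}

\begin{lemma}\label{lemsmirnov}
If $\sup_T\kappa_T(1)<\infty$ and $\kappa_T(T^{-6})\to0$, then $\Phi$ is a Smirnov operator.
\end{lemma}

Step 2 below bounds the circular means of the logarithm of the resolvent norm. Step 3 excludes the singular growth seen in Example \ref{exvolt}. Its idea comes from the theory of cyclic inner functions, in which singular mass on a Beurling--Carleson set cannot be hidden by polynomial factors \citep{Shapiro,Korenblum,Roberts}. No result of that theory is used.

\begin{proof}
Let $q_T$ attain $\kappa_T(T^{-6})$. Then $\|q_T-1\|_2\to0$ and, for large $T$,
\begin{equation}\label{poly}
\|F_n(q_T)\|_\infty\le T^3,\qquad n<T.
\end{equation}
Write $\log^\pm u=\max\{\pm\log u,0\}$. If $f\in H^2$ and $f(0)=1$, then $\int\log|f(r\zeta)|\,d\zeta\ge0$ by subharmonicity. Since $\log^+|w|\le|w-1|$, it follows that
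\begin{equation}\label{jensen}
\int\log^-|f(r\zeta)|\,d\zeta\le\|f-1\|_2,\qquad 0<r<1.
\end{equation}

\emph{Step 1: the spectral radius.} Suppose that $\lambda$ lies in the spectrum of $\Phi$ and $|\lambda|>1$. The spectral mapping theorem and \eqref{poly}, with $n=T-1$, give $|\lambda|^{T-1}|q_T(1/\lambda)|\le T^3$. This contradicts $q_T(1/\lambda)\to1$. Hence $\RR(z)=(I-z\Phi)^{-1}$ is analytic on $|z|<1$, and $\ell(z)=\log^+\|\RR(z)\|_\infty$ is continuous and subharmonic there.

Put $b=\max\{1,\|\Phi\|_\infty\}$ and
\[
\omega(z)=\inf_{\|y\|=1}\|(I-z\Phi)y\|,\qquad|z|\le1 .
\]
This function is $b$-Lipschitz and at most $2b$, and it equals $1/\|\RR(z)\|_\infty$ for $|z|<1$.

\emph{Step 2: bounded means.} Let $C_0=\sup_T\kappa_T(1)$. The polynomials that attain $\kappa_T(1)$ are bounded in $H^2$, so a subsequence converges coefficientwise to some $p\in H^2$ with $p(0)=1$. By Fatou's lemma, $\sum_n\|F_n(p)x\|^2\le C_0\|x\|^2$ for real $x$, and hence for complex $x$. Parseval's identity gives
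\begin{equation}\label{strong}
\int|p(r\zeta)|^2\,\|\RR(r\zeta)x\|^2\,d\zeta\le C_0\|x\|^2,\qquad0<r<1 .
\end{equation}

Fix $r$ and $0<u<1$, and let $\zeta_0$ be a point of the circle with $\omega_0=\omega(r\zeta_0)<u$. Choose a unit vector $y$ such that $x=(I-r\zeta_0\Phi)y$ has norm at most $2\omega_0$. The arc $J=\{\zeta:|\zeta-\zeta_0|<\omega_0/(4b)\}$ has measure at least $\omega_0/(4\pi b)$. On $J$ we have $\|\RR(r\zeta)\|_\infty\le2/\omega_0$, and so
\[
\|\RR(r\zeta)x\|=\|y+r(\zeta-\zeta_0)\RR(r\zeta)\Phi y\|\ge1/2 .
\]
By \eqref{strong}, $\int_J|p(r\zeta)|^2d\zeta\le16C_0\omega_0^2$. The mean of $|p(r\zeta)|^2$ over $J$ is therefore at most $C_1u$, where $C_1=64\pi bC_0$, and $|p(r\zeta)|^2\le2C_1u$ on at least half of $J$.

Every point of $\{\zeta:\omega(r\zeta)<u\}$ is the center of such an arc. The weak type inequality for the Hardy--Littlewood maximal function yields, with an absolute constant $C_2$,
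\[
|\{\zeta:\omega(r\zeta)<u\}|\le C_2\,|\{\zeta:|p(r\zeta)|^2\le2C_1u\}| .
\]
Integrating against $du/u$ over $(0,1)$ and using \eqref{jensen}, we get
\[
\int\ell(r\zeta)\,d\zeta\le C_2\int\log^+\frac{2C_1}{|p(r\zeta)|^2}\,d\zeta\le C_2\{\log^+(2C_1)+2\|p-1\|_2\}.
\]
This bound does not depend on $r$. By Fatou's lemma, the nonnegative function $\psi(\zeta)=\log\{2b/\omega(\zeta)\}$ is integrable. By subharmonicity, $\ell(z)\le C_3/(1-|z|)$ for some constant $C_3$.

\emph{Step 3: an outer majorant.} For $r$ close to one, take $T=\lceil(1-r)^{-3}\rceil$. Since $q_T$ has degree less than $T$,
\[
q_T(z)\RR(z)=\sum_{n<T}F_n(q_T)z^n+z^T\RR(z)\Phi F_{T-1}(q_T).
\]
On $|z|=r$ we have $r^T\|\RR(z)\|_\infty\le\exp\{-(1-r)^{-2}+C_3(1-r)^{-1}\}\le1/b$. By \eqref{poly}, $|q_T(z)|\,\|\RR(z)\|_\infty\le T^4+T^3\le(1-r)^{-13}$ there. Thus
\begin{equation}\label{crude}
\ell(r\zeta)\le13\log\frac1{1-r}+\log^-|q_T(r\zeta)| .
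\end{equation}
The Lipschitz property gives $\omega(\zeta)\le2b\max\{\omega(r\zeta),1-r\}$. For each $\zeta$, then, either $\ell(r\zeta)\le\psi(\zeta)$ or $\log\{1/(1-r)\}\le\psi(\zeta)$. In both cases, using \eqref{crude} in the second,
\[
\ell(r\zeta)\le13\psi(\zeta)+\log^-|q_T(r\zeta)| .
\]
By \eqref{jensen}, the integral of the last term tends to zero as $r\uparrow1$.

For fixed $|z|<1$, the value $\ell(rz)$ is at most the Poisson integral of $\zeta\mapsto\ell(r\zeta)$ at $z$. Letting $r\uparrow1$ shows that $\ell$ is bounded by the Poisson integral of $13\psi$. The bounded outer function with boundary modulus $e^{-13\psi}$ therefore satisfies Definition \ref{defsm}.
\end{proof}

\subsection{Proofs of the theoretical results}

\begin{proof}[Proof of Proposition \ref{propouter}]
Take $\mu=1$, and suppose first that $\{X_t\}$ is itself tight. For every outcome, the operators $R_t$ decrease and so converge strongly. Hence $R_{t-1}-R_t$, which has norm at most one, tends to zero uniformly on each compact set $\mathcal K\subset\HH$. By \eqref{sm},
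\[
\langle X_t,(R_{t-1}-R_t)X_t\rangle=\frac{h_t^2}{1+h_t}.
\]
Therefore $\limsup_t\PP\{h_t>\delta\}\le\sup_t\PP\{X_t\notin\mathcal K\}$ for every $\delta>0$. The right side can be made arbitrarily small.

In the general case, fix $\delta>0$. By Beurling's theorem there is a polynomial $q$ such that $f=qp$ satisfies $f(0)=1$ and $\|f-1\|_2\le\delta$. We may take $q$ to have real coefficients because $p$ does. The sequence $U_t=f(L)X_t=q(L)p(L)X_t$ is tight, so its leverage $h_t^U$ tends to zero in probability.

Let $M=\sup_{|z|<1}|f(z)|\ge1$. Multiplication by $f$ has norm $M$ on $H^2$, so $\sum_{s<t}\langle U_s,x\rangle^2\le M^2\sum_{s<t}\langle X_s,x\rangle^2$ for all $x$. It follows that $\langle U_t,R_{t-1}U_t\rangle\le M^2h_t^U$. Also, $X_t-U_t=-\sum_{j=1}^{t-1}f_jX_{t-j}$, so \eqref{var} gives $\|R_{t-1}^{1/2}(X_t-U_t)\|\le\delta$. Hence $h_t^{1/2}\le\delta+M(h_t^U)^{1/2}$. Since $\delta$ was arbitrary, the result follows.
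\end{proof}

In the next two proofs, let $M_t=\sum_{s\le t}X_s\otimes\varepsilon_s$ and $g(s)=s^{-1}1\{s\ge\mu\}$, with $g(0)=0$. Let $P_t$ be the spectral projection of $S_t$ onto $[0,\mu)$. Then
\begin{equation}\label{decomp}
\widehat A_t-A=M_tg(S_t)-AP_t,\qquad g(S_t)S_tg(S_t)=g(S_t)\preceq2R_t,\qquad P_t\preceq2\mu R_t .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thmopt}]
By \eqref{decomp},
\[
\widehat Y_t-AX_t=\sum_{s<t}\langle X_s,g(S_{t-1})X_t\rangle\varepsilon_s-AP_{t-1}X_t .
\]
With exogenous regressors, the weights and the last term are $\FF_0$-measurable. Given $\FF_0$, the errors are centered and orthogonal. The conditional mean square is thus at most $\sigma^2\langle X_t,g(S_{t-1})X_t\rangle+\|A\|_\infty^2\langle X_t,P_{t-1}X_t\rangle$. This proves \eqref{risk}, and hence that (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails, so that $\PP\{h_t>\delta\}>\delta$ for some $\delta\in(0,1)$ and infinitely many $t$. Take $\mu=1$, and let $\Pi_n$ be the projection onto the first $n$ vectors of a fixed orthonormal basis. Starting from $t_0=1$ and $n_0=0$, we choose strictly increasing sequences $t_j$ and $n_j$. Given $t_{j-1}$ and $n_{j-1}$, put
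\[
K=(2^j-1)(\Pi_{n_{j-1}}+S_{t_{j-1}-1}),\qquad w_t=\langle X_t,(I+S_{t-1}+K)^{-1}X_t\rangle .
\]
The inequality $(R_{t-1}^{-1}+K)^{-1}\succeq R_{t-1}-R_{t-1}KR_{t-1}$ and \eqref{sm} give
\[
w_t\ge h_t-(1+h_t)\tr\{K(R_{t-1}-R_t)\}.
\]
These traces are nonnegative and sum to at most $\tr K<\infty$, so they tend to zero for every outcome. We can therefore choose $t_j>t_{j-1}$ with $\PP\{w_{t_j}>\delta/2\}>\delta/2$.

Set $\sigma_{j,s}^2=1$ for $t_{j-1}\le s<t_j$, and $\sigma_{j,s}^2=2^{-j}$ for all other $s$. Identifying the range of $\Pi_{n_j}$ with $\mathbb R^{n_j}$, set
\[
D_j=2^{-j/2}\Pi_{n_{j-1}}+(\Pi_{n_j}-\Pi_{n_{j-1}}),\qquad m_j=n_j ,
\]
where $n_j$ is still to be chosen. Consider
\[
\min_c\Big\{\sum_{s<t_j}\sigma_{j,s}^2c_s^2+\Big\|D_j\Big(X_{t_j}-\sum_{s<t_j}c_sX_s\Big)\Big\|^2\Big\}.
\]
This minimum is at most $2v_{j,t_j}$. It is a continuous function of a finite Gram matrix, so it converges as $n_j\to\infty$. By \eqref{var} with $\Lambda=I+(2^j-1)\Pi_{n_{j-1}}$, the limit is $w_{t_j}$. We can thus choose $n_j>n_{j-1}$ with $\PP\{v_{j,t_j}\ge\delta/4\}\ge\delta/4$.

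Take the $W_j$ mutually orthogonal. Let the covariance of $\varepsilon_s$ be $(\sigma_{j,s}^2/m_j)I$ on each $W_j$ and zero on the orthogonal complement of their span, so that $\E\|\varepsilon_s\|^2\le2$. Since $n_j\ge j$, \eqref{ds} and the Borel--Cantelli lemma give $\sup_j\|G_j\|_\infty<\infty$ almost surely. Also $\sum_j\|D_jx\|^2\le2\|x\|^2$, so $\sum_jG_jD_j$ converges strongly to a bounded operator. Lemma \ref{lembayes} with $I_j=\{t_j\}$ shows that, for these errors, no rule is consistent for every $A$. Hence (c) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmfeed}]
We use the quadratic form recursion of \citet{LW82}. Put $Q_t=\tr(M_tR_tM_t^*)$ and $\nu_t=M_{t-1}R_{t-1}X_t$. By \eqref{sm},
\[
Q_t-Q_{t-1}=\frac{h_t(\mu)\|\varepsilon_t\|^2+2\langle\nu_t,\varepsilon_t\rangle-\|\nu_t\|^2}{1+h_t(\mu)} .
\]
We have $0\le Q_t\le\sum_{s\le t}\|\varepsilon_s\|^2$ and $\|\nu_t\|^2\le h_t(\mu)Q_{t-1}$. Each of the three terms on the right is therefore integrable, and the middle one has mean zero. Summing gives
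\begin{equation}\label{pot}
\E Q_T+\sum_{t\le T}\E\frac{\|\nu_t\|^2}{1+h_t(\mu)}\le\sigma^2d_T,\qquad d_T=\sum_{t\le T}\E\frac{h_t(\mu)}{1+h_t(\mu)}=o(T).
\end{equation}

(i) For $t\le T$ we have $\langle X_t,R_TX_t\rangle\le\langle X_t,R_tX_t\rangle=h_t(\mu)/(1+h_t(\mu))$. Hence $\E\tr(S_TR_T)\le d_T$. Since $k_T\le2\tr(S_TR_T)$, the first claim follows. By \eqref{decomp} and $g(S_T)S_TP_T=0$,
\[
\sum_{t\le T}\|(\widehat A_T-A)X_t\|^2=\tr(M_Tg(S_T)M_T^*)+\tr(AP_TS_TA^*)\le2Q_T+2\mu\|A\|_\infty^2\tr(S_TR_T).
\]
The right side has expectation $o(T)$.

(ii) The error $e_t=\widetilde Y_t-AX_t$ equals $\nu_t-\mu AR_{t-1}X_t$, and $\|\mu R_{t-1}X_t\|^2\le\mu h_t(\mu)$. By \eqref{pot},
\[
\sum_{t\le T}\E\frac{\|e_t\|^2}{1+h_t(\mu)}\le2(\sigma^2+\mu\|A\|_\infty^2)\,d_T .
\]
The claim follows because $\PP\{\|e_t\|>\delta\}\le\PP\{h_t(\mu)>1\}+2\delta^{-2}\E[\|e_t\|^2/(1+h_t(\mu))]$.
\end{proof}

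\begin{proof}[Proof of Theorem \ref{thmar}]
(i) It suffices to treat $\Phi$, since $\Phi^{(\infty)}$ is again a Smirnov operator. Replacing $p(z)$ by $p(z)\overline{p(\bar z)}$, we may assume that the function in Definition \ref{defsm} has real coefficients. By Parseval's identity, $\sum_n\|F_n(p)x\|^2\le C\|x\|^2$ for some $C$ and all $x$. The last term of \eqref{filt} thus tends to zero for every outcome. The first term has the law of $\sum_{n\le t-2}F_n(p)\eta_{n+2}$, which converges in mean square. Hence $\{p(L)X_t\}$ is tight, and Proposition \ref{propouter} applies.

(ii) By Lemma \ref{lemsmirnov}, we can choose a strictly increasing sequence $T_j$ and numbers $\alpha_j$ in one of the following two ways.
\begin{itemize}
\item[] \emph{Case 1:} $\alpha_j=1$ and $\kappa_{T_j}(\alpha_j)\ge8^{j+1}$.
\item[] \emph{Case 2:} $\alpha_j=T_j^{-6}$, $T_j\ge385\cdot8^j$, and $\kappa_{T_j}(\alpha_j)\ge\delta$ for a fixed $\delta>0$.
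\end{itemize}
Let $\{Z_{j,t}\}_t$, $j\ge1$, be independent processes given by Lemma \ref{lemdesign} for $(T_j,\alpha_j)$, and put
\[
X_t=(2^{-1/2}Z_{1,t},\,2^{-1}Z_{2,t},\dots,2^{-j/2}Z_{j,t},\dots).
\]
This is a Gaussian process \eqref{ar} with operator $\Phi^{(\infty)}$ and $\E\|\eta_t\|^2\le1$. Let $D_j$ be $2^{-j}$ times the projection onto the subspace of Lemma \ref{lemdesign}(i) in the $j$-th block, so that $n_j\le384T_j^5$. Let $I_j=\{T_j+1,\dots,2T_j\}$. Then $D_jX_s=8^{-j/2}Z_{j,s}$ for $s\le2T_j$. Since $\E\|G_j\|_\infty\le\sqrt2$, the series $\sum_jG_jD_j$ converges in operator norm almost surely, and its sum is compact.

In Case 1, take mutually orthogonal $W_j$ with $m_j=n_j$. Let the errors be iid, with covariance $(2^{-j}/m_j)I$ on each $W_j$ and zero on the orthogonal complement of their span. Then $\sigma_{j,s}^2=2^{-j}$. By Lemma \ref{lemdesign}(ii), with probability at least $1/2$,
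\[
v_{j,t}\ge\tfrac12\,8^{-j}\,\kappa_{T_j}(1)/4\ge1,\qquad t\in I_j .
\]

In Case 2, let every $W_j$ be the span of the same unit vector, and let the errors be iid standard normal multiples of that vector. Now $\sigma_{j,s}^2=m_j=1$ and $8^{-j}/(1+n_j)\ge T_j^{-6}=\alpha_j$. By Lemma \ref{lemdesign}(ii), with probability at least $1/2$ we have $v_{j,t}\ge\delta/4$ for $t\in I_j$.

In both cases Lemma \ref{lembayes} gives, for each rule, a compact $A$ that satisfies \eqref{fail} with some positive constant in place of $\delta$. As $I_j$ makes up half of $\{1,\dots,2T_j\}$, the rule is not consistent on average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmfore}]
Under (a), every $A$ that is no more persistent than $\Phi$ is a Smirnov operator, and $X_t=Y_{t-1}$ has the form \eqref{ar} with operator $A$. Theorems \ref{thmar}(i) and \ref{thmfeed} give (b) and \eqref{insample}. Clearly (b) implies (c).

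Suppose that (a) fails, and take the regressors and errors of Theorem \ref{thmar}(ii). For $B\in\LL$, put $Y_t=BX_t+\varepsilon_t$, $U_0=(X_1,0)$ and $U_t=(X_{t+1},Y_t)$. Then
\begin{equation}\label{tri}
U_t=\Psi_BU_{t-1}+(\eta_{t+1},\varepsilon_t),\qquad\Psi_B(x,y)=(\Phi^{(\infty)}x,Bx),
\end{equation}
is a Gaussian process of the form \eqref{far}. With $\RR(z)=(I-z\Phi^{(\infty)})^{-1}$,
\[
(I-z\Psi_B)^{-1}(x,y)=(\RR(z)x,\ y+zB\RR(z)x).
\]
Since $\|\RR(z)\|_\infty=\|(I-z\Phi)^{-1}\|_\infty\ge1/(1+\|\Phi\|_\infty)$, the operator $\Psi_B$ is no more persistent than $\Phi$.

Apply a rule as in (c) to $\{U_t\}$. The second component of its forecast of $U_t$ is a function of $(X_1,\dots,X_t,Y_1,\dots,Y_{t-1})$, and it is consistent on average for $BX_t$ for every $B$. This contradicts Theorem \ref{thmar}(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{corroots}]
We first show that a normal operator $\Phi$ with spectrum $E'$ is a Smirnov operator if and only if $E'$ satisfies \eqref{bc}. We may assume that $E'$ lies in the closed unit disc. Put $\omega(z)=\min_{a\in E'}|1-za|$. Then $\|(I-z\Phi)^{-1}\|_\infty=1/\omega(z)$ for $|z|<1$, and $\omega(\zeta)=\dist(\bar\zeta,E')$ on the circle.

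If $|p|\le C\omega$ in the disc for an outer $p$, taking radial limits shows that $\log\omega$ is integrable on the circle. Conversely, suppose that $\log\omega$ is integrable, and let $p$ be the outer function with boundary modulus $\omega$. For each $a\in E'$, the function $1-za$ is outer and its boundary modulus is at least $\omega$. Hence $|1-za|\ge|p(z)|$ in the disc, and so $|p|\le\omega$ there.

If $E$ satisfies \eqref{bc}, so do its nonempty compact subsets. Every $A\in\mathcal A_E$ is then a Smirnov operator, and Theorem \ref{thmfore} with $\Phi=A$ shows that $\widetilde Y_t$ is consistent on average.

If $E$ violates \eqref{bc}, then $E'=\{a\in E:|a|\ge1/2\}$ is nonempty and also violates it. Let $\Phi$ be a real normal operator with spectrum $E'$, such as a direct sum of $2\times2$ blocks with eigenvalues $a$ and $\bar a$, for $a$ in a sequence dense in $E'$. It is invertible and is not a Smirnov operator. The operator in \eqref{tri} satisfies
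\[
\Psi_B=\mathcal J(\Phi^{(\infty)}\oplus0)\mathcal J^{-1},\qquad\mathcal J(x,y)=(x,\ y+B(\Phi^{(\infty)})^{-1}x).
\]
Thus $\Psi_B\in\mathcal A_E$ for all $B$. The preceding proof shows that no rule is consistent on average for all the processes \eqref{tri}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propwalk}]
Let $s_1\ge\dots\ge s_T$ be the singular values of the map $\mathbb R^T\to\HH$ with columns $Y_1,\dots,Y_T$. This map is the product of the map with columns $\varepsilon_1,\dots,\varepsilon_T$ and the triangular $T\times T$ matrix of ones. The latter has singular values
\[
\varsigma_j=\Big(2\sin\frac{(2j-1)\pi}{4T+2}\Big)^{-1}\in\Big[\frac T{\pi j},\frac{2T}j\Big].
\]
By orthogonal invariance, the $s_j$ have the same law as the singular values of the map with columns $\varsigma_j\varepsilon_j$.

For $m\le T$, keep the first $m$ of these columns and project them onto the first $9m$ eigenvectors of the error covariance. The result is $\operatorname{diag}(\lambda_i^{1/2})\,G\operatorname{diag}(\varsigma_j)$, with $G$ a $9m\times m$ standard Gaussian matrix. By \eqref{ds} with $u=\sqrt m$,
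\begin{equation}\label{sv}
\PP\Big\{s_m^2\ge\frac{T^2\lambda_{9m}}{\pi^2m}\Big\}\ge1-e^{-m/2}.
\end{equation}
Discarding the first $m$ columns instead gives
\begin{equation}\label{tail}
\E\sum_{j>m}s_j^2\le\Sigma_{\min}\sum_{j>m}\varsigma_j^2\le4\Sigma_{\min}T^2/m .
\end{equation}

(i) By the Eckart--Young theorem, $\sum_t\|Y_t-BX_t\|^2\ge\sum_{j>k}s_j^2\ge ks_{2k}^2$. Now apply \eqref{sv} with $m=2k$.

(ii) Write $\mu_T=T\tau_T$. If $0<\mu\le\mu_T\le\mu'$ for all $T$, the inequalities in \eqref{decomp} remain valid with $2\mu'R_t$ in place of $2\mu R_t$. The proof of Theorem \ref{thmfeed}(i) then applies, and it gives \eqref{insample} because $I$ is a Smirnov operator.

For the converse, note that for any positive integers $n_l$, the sequence $\lambda_i=\sum_{l\ge1}2^{-l}n_l^{-1}1\{i\le n_l\}$ is nonincreasing, sums to one, and satisfies $\lambda_{n_l}\ge2^{-l}/n_l$. We use such sequences as eigenvalues, so that $\Sigma_{\min}=1$.

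Suppose that $\mu_T\to\infty$ along a subsequence, and put $m_T=\lceil T\min(\mu_T,T)^{-1/4}\rceil$. The $j$-th eigenvalue of $S_T$ is at most $s_j^2$. By \eqref{tail}, $\PP\{k_T>2m_T\}\le4T^2/(m_T^2\mu_T)\to0$ along the subsequence. Choose a further subsequence $T_l$ such that $n_l=36m_{T_l}\le4^{-l}T_l$. By (i) with $k=2m_{T_l}$, the left side of \eqref{insample} is at least $2^l/(2\pi^2)$ with probability tending to one.

Suppose instead that $\mu_T\to0$ along a subsequence. Choose $T_l\to\infty$ with $\mu_{T_l}\le2^{-l}/(9\pi^2)$, and put $n_l=9T_l$. By \eqref{sv} with $m=T=T_l$, we have $s_T^2\ge\mu_T$ with probability tending to one. On this event $X_2,\dots,X_T$ are linearly independent and all nonzero eigenvalues of $S_T$ are retained. Hence $\widehat A_TX_t=Y_t$ for $t\ge2$, and the left side of \eqref{insample} equals $\|Y_1\|^2/T$, which tends to zero. In either case \eqref{insample} fails.
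\end{proof}

\end{document}
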